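# ROLLING MEMORY: RECOVERING RANDOM INPUTS FROM NONCOMMUTING ROTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rotation head, as in the CARACAL state-space model, compresses the ordered product of its transitions into one unit quaternion. We ask how much of the input survives. Our heads share one control path in $\mathbb R^3$, differ only by a scalar gain, and receive no additive writes. Suppose the control is an Itô process with bounded drift and continuous volatility of rank at least two. We prove that the final rotations, at any set of gains with a finite accumulation point, almost surely determine the whole path up to a time change. For Brownian motion with known covariance, they also determine the time parametrization. This strengthens the Le Jan–Qian theorem, which uses every iterated integral of the path. We also prove rates. With high probability, $H$ quaternions of $O(H\log H)$ bits each recover standard three-dimensional Brownian motion to uniform error $H^{-1/4}\log^4H$, and to error $H^{-1/3+\varepsilon}$ if small time shifts are allowed. The same decoder recovers the normalized partial sums of any $T\ge H^2$ bounded martingale-difference tokens with identity conditional covariance. We do not show that the decoders are efficient or that the exponents are optimal.

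## 1 INTRODUCTION

Selective state-space models (SSMs) can be read as linear differential equations controlled by their input (Cirone et al., 2024). With dense transitions of unbounded size, their final states capture the input's *signature*, the collection of all its iterated integrals. The signature determines the path up to reparametrization and retracing (Hambly & Lyons, 2010; Boedihardjo et al., 2016). Walker et al. (2025) prove maximal expressivity for block-diagonal transitions when the blocks are allowed to grow.

CARACAL (Anonymous, 2027) fixes the blocks to be three-dimensional rotations. This choice makes training efficient, and one head tracks any finite rotation group. That theorem concerns controls drawn from a finite group. On a general random input, the product wanders through $\mathrm{SO}(3)$ and approaches the uniform distribution as the gain grows. If the rotations shared an axis, heads at all gains would together retain only the sum of the controls. The basic question about the design is therefore:

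*How much of a random input can be recovered from the final values of noncommuting three-dimensional rotations?*

For a broad class of inputs, the whole trajectory can be recovered. The results are:

- **Exact recovery of Itô processes.** Assume bounded drift and continuous volatility of rank at least two. Countably many heads with a common control almost surely determine that control up to a time change, by a rule that does not depend on its law (Theorem 2).
- **Brownian motion from rolling balls.** A planar Brownian path is a measurable function of the final orientations of balls of radii $1,2,3,\dots$ rolled along it. In any dimension $d\ge2$, one layer of rotation heads with a polynomial readout approximates every square-integrable Brownian functional (Corollary 3).
- **Rates independent of sequence length.** For standard Brownian motion, or $T\ge H^2$ bounded, whitened martingale-difference tokens, $H$ heads of $O(H\log H)$ bits recover the normalized path to within $H^{-1/4}\log^4H$ with high probability (Theorem 4).

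## 2 RELATED WORK

**Expressivity of structured transitions.** Merrill et al. (2024) and Shakerinava et al. (2026) study which finite groups diagonal SSMs can track. Cirone et al. (2024) and Walker et al. (2025) approximate functions of time-augmented paths of bounded variation with linear readouts. We allow nonlinear readouts, fix the block size, use no time channel, and treat paths of infinite length. Ferrucci et al. (2026) study the memory needed to represent a path for solving controlled equations.

**Recovering a path.** Le Jan & Qian (2013) prove that the Stratonovich signature almost surely determines a Brownian path in dimension at least two. This is the closest earlier result. It extends to hypoelliptic diffusions (Geng & Qian, 2016), to Gaussian processes (Boedihardjo & Geng, 2015), and, up to tree-like equivalence, to weakly geometric rough paths (Boedihardjo et al., 2016). Unitary developments of all dimensions determine the signature (Chevyrev & Lyons, 2016). Our observations contain only one quaternion from each signature level, so these results do not apply to them.

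**Methods.** Hyperbolic development at large gain comes from Hambly & Lyons (2010). Boedihardjo & Geng (2019) apply it to Brownian signature asymptotics, and Boedihardjo & Geng (2020) use $\mathrm{SL}_2(\mathbb R)$ developments to recover lengths. We also use subharmonicity of Lyapunov exponents (Craig & Simon, 1983) and the compactness iteration of Avellaneda & Lin (1987). Comparing an unknown function with every constant recalls Kružkov (1970). Equation (9) was suggested by the equations for soliton gases (El & Tovbis, 2020), although we use no result from that theory.

## 3 BACKGROUND

**Rotation heads.** Represent quaternions by complex $2\times2$ matrices. Unit quaternions form $\mathrm{SU}(2)$, and pure quaternions form $\mathfrak{su}(2)=\mathbb R^3$. For $v\in\mathbb R^3$, the matrix $iv$ is Hermitian with eigenvalues $\pm|v|$. We write $\|\cdot\|$ for the operator norm. Two unit quaternions define the same rotation exactly when they agree up to sign.

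CARACAL computes the prefixes $\pi_{n+1}=\exp(\omega_n/2)\,\pi_n$. A head of *gain* $\lambda$ driven by a polygonal path $x$ takes $\omega_n$ to be $2\lambda$ times the $n$th increment of $x$. Its prefix solves

$$dF_t(\lambda)=\lambda\,dx_t\,F_t(\lambda),\qquad F_0(\lambda)=I. \tag{1}$$

For a continuous semimartingale, we read (1) in the Stratonovich sense, which is the limit of polygonal approximations. The coefficient of $\lambda^n$ in $F_t$ is an $n$-fold iterated integral. Factorial decay of these integrals makes $F_t$ entire in the gain (Friz & Victoir, 2010).

**Developments.** We write $z$ for a complex gain and $y=\operatorname{Im}z$. Let $\mathbb D_r$ be the closed disc of radius $r$ about zero, and let $\mathbb D_r^+$ be its part with $y>0$.

A *development* is a continuous map $(t,z)\mapsto F_t(z)\in\mathrm{SL}_2(\mathbb C)$ on $[0,1]\times\mathbb C$ that is entire in $z$, is unitary for real $z$, and satisfies $F_0(z)=F_t(0)=I$. Its *path* is $x_t=\partial_zF_t(0)$. The solution of (1) with $x_0=0$ is a development with path $x$.

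**Hyperbolic geometry and subharmonic functions.** The quantity $d(A,B)=\log\|AB^{-1}\|$ is half the distance between the cosets of $A$ and $B$ in hyperbolic space $\mathrm{SU}(2)\backslash\mathrm{SL}_2(\mathbb C)$. Put

$$D_{s,t}(z)=d(F_s(z),F_t(z)).$$

Let $\mathcal S$ be the class of continuous, nonnegative, subharmonic functions that are even in $y$ and vanish for real $z$.

**Proposition 1 (Standard facts).** *The following hold with absolute constants.*

*(i) $d(A,B)+d(P,Q)\le\max\{d(A,P)+d(B,Q),\ d(A,Q)+d(B,P)\}+C$.*

*(ii) Let $\Lambda\ge1$. Suppose two curves satisfy $\frac12|a-b|-\Lambda\le d(P_a,P_b)\le2|a-b|+\Lambda$, start at the same point, and end within distance one of each other. Then each lies within $C_1\Lambda$ of the other.*

*(iii) If $u\in\mathcal S$ on $\mathbb D_r$, its maximum on $\mathbb D_{r/2}$ is at most four times its average on $\mathbb D_r$. If $u\le M$ on $\mathbb D_r$, then $u(z)\le CM|y|/r$ on $\mathbb D_{3r/4}$.*

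*(iv) For developments $F,\tilde F$, the function $u=d(\tilde F_t,F_s)$ lies in $\mathcal S$. If $u\le M$ on $\mathbb D_r$, then $|\tilde x_t-x_s|\le CM/r$.*

Appendix A.1 gives references and short proofs.

## 4 RECOVERY FROM ROTATION HEADS

We state the exact result (Section 4.1) and the finite one (Section 4.2). Both rest on a property of random developments (Section 4.3) and a deterministic rigidity argument (Section 4.4). Appendix A contains the proofs.

### 4.1 EXACT RECOVERY

Call a process in $\mathbb R^3$ *admissible* if

$$x_t=\int_0^tV_s\,dW_s+\int_0^ta_s\,ds,\qquad 0\le t\le1,$$

where $W$ is a finite-dimensional Brownian motion, $V$ is adapted, and $a$ is progressively measurable. Almost surely, $a$ must be bounded, and $V$ must be continuous with rank at least two at all times.

**Theorem 2.** *There is a class $\mathcal C$ of developments, defined without reference to a probability law, with the following properties.*

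*(i) The development of every admissible process lies in $\mathcal C$ almost surely.*

*(ii) Let $F,\tilde F\in\mathcal C$. Suppose $F_1(\lambda)$ and $\tilde F_1(\lambda)$ define the same rotation for all $\lambda$ in a set of real gains with a finite accumulation point. Then $\tilde x=x\circ\chi$ for an increasing homeomorphism $\chi$ of $[0,1]$.*

The time change is unavoidable, because reparametrizing $x$ leaves $F_1$ unchanged. The rank condition cannot be dropped: Brownian motion on a line has $F_1(\lambda)=\exp(\lambda x_1)$.

**Corollary 3.** *Let $B$ be standard Brownian motion in $\mathbb R^d$, $d\ge2$, on $[0,1]$. Partition its coordinates into groups of two or three. Drive heads of gains $1/(2k)$, $k\ge1$, with each group.*

*(i) The path $B$ is almost surely a measurable function of the final rotations.*

*(ii) Polynomials in the entries of finitely many final rotations are dense in $L^2$ of Wiener measure.*

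For $d=2$, after a quarter-turn of the plane, the $k$th rotation is the orientation of a ball of radius $k$ rolled along $B$ without slipping or twisting. Part (ii) covers, for example, the final state of every dense linear controlled equation driven by $B$.

### 4.2 FINITELY MANY HEADS

Tokens $\xi_1,\dots,\xi_T\in\mathbb R^3$ form a *whitened stream with bound $b$* if

$$|\xi_n|\le b,\qquad \mathbb E[\xi_n\mid\text{past}]=0,\qquad \mathbb E[\xi_n\xi_n^{\mathsf T}\mid\text{past}]=I_3.$$

Independent tokens from a finite alphabet qualify once their embedding is centered and whitened. The stream's path interpolates $x_{n/T}=T^{-1/2}(\xi_1+\dots+\xi_n)$ linearly.

**Theorem 4.** *For each $H$ there is a decoder, depending only on $H$, with the following property. Let $\varepsilon>0$ and $H\ge H_0(b,\varepsilon)$. Let $x$ be standard Brownian motion in $\mathbb R^3$, or the path of a whitened stream with bound $b$ and length $T\ge H^2$.*

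*Given the quaternions $F_1(h/H)$, $1\le h\le H$, each to within $H^{-H}$, the decoder returns a path $\tilde x$. With probability at least $1-H^{-\log H}$:*

*(i) $\sup_t|\tilde x_t-x_t|\le H^{-1/4}\log^4H$;*

*(ii) for every $t$ there is $s$ with $|s-t|\le H^{-1/2}\log^5H$ and $|\tilde x_t-x_s|\le H^{-1/3+\varepsilon}$.*

Neither the number of heads nor the precision of the decoder's input grows with $T$.

### 4.3 REGULAR DEVELOPMENTS

At a nonreal gain, a random development escapes through hyperbolic space at a positive speed. The following definitions record this behavior.

A *profile* is a function $\gamma\in\mathcal S$ on $\mathbb C$ such that $\gamma(rz)=r^2\gamma(z)$ for $r>0$, and $0<\gamma(z)\le Cy^2$ for $y\ne0$. A *clock* is a family of profiles $(\gamma_t)_{t\in[0,1]}$, jointly continuous in $(t,z)$, with a common constant $C$. Put

$$\Gamma_{s,t}(z)=\Big|\int_s^t\gamma_u(z)\,du\Big|.$$

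Fix a clock and a constant $C_0$. For $R,\Lambda\ge1$ and $0<\delta\le\frac12$, a development is *$(R,\Lambda,\delta)$-regular* if two conditions hold for each $r\in[1,R]$. First,

$$D_{s,t}(z)\le C_0r^2|t-s|+\Lambda\qquad\text{for all }s,t\text{ and all }z\in\mathbb D_r. \tag{2}$$

Second, for all $z\in\mathbb D_r^+$ outside a set of area at most $\delta r^2$,

$$|D_{s,t}(z)-\Gamma_{s,t}(z)|\le\delta\,\Gamma_{s,t}(z)+\Lambda\qquad\text{for all }s,t. \tag{3}$$

A development belongs to $\mathcal C$ if it admits a clock and a constant $C_0$ such that, for every $\delta$, it is $(R,\log^2R,\delta)$-regular for all large $R=2^k$.

**Proposition 5.** *Each matrix $V$ with three rows and rank at least two has a profile $\gamma_V$ with the following property. The development of an admissible process lies in $\mathcal C$ almost surely, with clock $(\gamma_{V_t})$.*

### 4.4 RIGIDITY OF THE MATCHING TIME

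Take two regular developments, each with its own clock, such that $d(F_1,\tilde F_1)\le1$ on $\mathbb D_R$. Fix $t$ and set

$$u_s(z)=d(\tilde F_t(z),F_s(z)).$$

Suppose (3) holds at $z$ for both. Parametrize the two curves by $\Gamma_{0,s}(z)$ and $\tilde\Gamma_{0,s}(z)$. By Proposition 1(ii), $\tilde F_t(z)$ lies within $C_1\Lambda$ of $F_{\tau(z)}(z)$ for some *matching time* $\tau(z)$. With $C_2=C_1+1$, this gives

$$|u_s(z)-\Gamma_{\tau(z),s}(z)|\le\delta\,\Gamma_{\tau(z),s}(z)+C_2\Lambda\qquad\text{for every }s. \tag{4}$$

The difficulty is that $\tau$ depends on $z$. For a constant clock, however, (4) says that $\gamma|\tau-s|$ is approximately subharmonic for *every* constant $s$. We show that this forces $\gamma\tau$ to satisfy an elliptic equation in the limit, whose solutions make $\tau$ nearly constant on smaller discs.

The rate comes from an eigenvalue problem. Put $g(\theta)=\gamma(e^{i\theta})$. Subharmonicity makes $\nu=(g''+4g)/g$ a nonnegative, locally finite measure on $(0,\pi)$. The Dirichlet operator $-\partial_\theta^2+\nu$ has simple lowest eigenvalue $4$ (Appendix A.3). Write $\mu(\gamma)^2$ for its second eigenvalue. Thus $\mu(\gamma)>2$, and we will see that $\mu(2y^2)=3$.

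**Proposition 6 (One step).** *Fix a profile $\gamma$, an exponent $\beta\in(2,\mu(\gamma))$, and $C_0$. There are $\kappa,\delta_*\in(0,\frac14)$ and $K$ with the following property. Let $J\ni0$ be a closed interval, and let $U_s\in\mathcal S$ on $\mathbb D_1$ for $s\in J$. Assume:*

*(a) $U_0\le1$ and $|U_s-U_{s'}|\le C_0|s-s'|+\delta_*$ on $\mathbb D_1$.*

*(b) For each $z\in\mathbb D_1^+$ outside a set of area $\delta_*$, there is $\tau(z)\in J$ such that, for all $s\in J$,*

$$\big|U_s(z)-\gamma(z)|\tau(z)-s|\big|\le\delta_*\big(1+\gamma(z)|\tau(z)-s|\big).$$

*Then $U_s\le\kappa^\beta$ on $\mathbb D_\kappa$ for some $s\in J$ with $|s|\le K$.*

Iterating this step turns a weak bound at large gains into closeness of the paths.

**Proposition 7 (Descent).** *Fix a clock, $C_0$, a time $s_0$, and $\beta\in(2,\mu(\gamma_{s_0}))$. There are $\delta,\eta,C>0$ with the following property. Let $F$ be $(R,\Lambda,\delta)$-regular for this clock and $C_0$, and let $\tilde F$ be $(R,\Lambda,\delta)$-regular for some clock. Suppose that, on $\mathbb D_R$,*

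$$d(F_1,\tilde F_1)\le1\quad\text{and}\quad u_{s_0}\le M,\qquad\text{where }1\le M\le\eta R^2.$$

*Then some time $s$ satisfies*

$$|s-s_0|\le CM/R^2,\qquad|\tilde x_t-x_s|\le C\Lambda M^{1/\beta}/R. \tag{5}$$

*If the clock is constant in time, the constants do not depend on $s_0$.*

Theorem 2 follows by proving $M=o(R^2)$. Theorem 4 follows by proving that $M$ is of order $R\approx\sqrt H$, up to logarithms, and taking $\beta$ close to $3$.

## 5 DISCUSSION AND CONCLUSION

On admissible random inputs, three-dimensional rotations at varying gains lose no information about the trajectory. The final transition products determine it up to a time change, without additive writes or a time channel.

These are statements about information, and they do not provide a practical memory scheme. The decoder in Theorem 4 searches over developments and needs high precision. Additive writes can store a sampled path more cheaply. We leave open whether an efficient decoder exists and whether the exponents $1/4$ and $1/3$ are optimal.

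## A PROOFS AND DERIVATIONS

### A.1 BASIC ESTIMATES

*Proof of Proposition 1.* Part (i) is Gromov's four-point condition. Part (ii) follows from stability of quasi-geodesics (Bridson & Haefliger, 1999, Theorem III.H.1.7). Apply that theorem after dividing the metric and the parameter by $\Lambda$, which does not increase the hyperbolicity constant.

The first claim in (iii) is the sub-mean inequality. For the second, compare $u$ with $M$ times the harmonic measure of the semicircle in $\mathbb D_r^+$.

For (iv), put $G=\tilde F_tF_s^{-1}$. The logarithm of the norm of a holomorphic matrix function is subharmonic. We have $G(\bar z)^*=G(z)^{-1}$, and $\|G^{-1}\|=\|G\|\ge1$ in $\mathrm{SL}_2(\mathbb C)$. Hence $u\in\mathcal S$. Finally, $G(z)=I+z(\tilde x_t-x_s)+O(z^2)$ gives $u(iy)=|y||\tilde x_t-x_s|+O(y^2)$. Apply (iii) and let $y\to0$. □

**One increment.** For a unit vector $f\in\mathbb C^2$, there is a unit vector $m\in\mathbb R^3$ with $\langle f,ivf\rangle=m\cdot v$ for all $v$. Since $e^{zv}$ is a unitary matrix times $e^{y(iv)}$,

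$$|e^{zv}f|^2=\cosh(2y|v|)+\frac{m\cdot v}{|v|}\sinh(2y|v|). \tag{6}$$

Consequently $\big|\log|e^{zv}f|\big|\le|y||v|$, and

$$\log|e^{zv}f|=y\,m\cdot v+y^2\big(|v|^2-(m\cdot v)^2\big)+O(|y|^3|v|^3). \tag{7}$$

Write $f_t=F_t(z)F_s(z)^{-1}f$ for $t\ge s$, and let $m_t$ correspond to $f_t/|f_t|$. For an admissible process, Itô's formula shows that $|f_t|^2$ has drift

$$\big(2y^2\operatorname{tr}(V_tV_t^{\mathsf T})+2y\,m_t\cdot a_t\big)|f_t|^2. \tag{8}$$

For standard Brownian motion in $\mathbb R^3$, it also gives $d\log|f_t|=y\,m_t\cdot dx_t+2y^2dt$.

**Lemma 8 (Growth).** *Suppose $e^{-cr^2t}|f_t|^2$ is a supermartingale for all $s$ and $f$ whenever $|z|\le r$ and $1\le r\le4R$. For a stream, assume this along token times, and assume $T\ge b^2R^2$. If $\Lambda$ exceeds a constant depending on $c$, then, with probability at least $1-CR^3e^{-\Lambda/20}$,*

$$D_{s,t}(z)\le8cr^2|t-s|+\Lambda/10\qquad\text{for all }s,t,\quad 1\le r\le R,\quad z\in\mathbb D_r.$$

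*Proof.* Fix a starting time $s_0$ and a dyadic radius $r'\in[1,2R]$. Let $Y_t$ be the average of the squared Frobenius norm of $F_tF_{s_0}^{-1}$ on $|z|=2r'$. By subharmonicity, $\|F_tF_{s_0}^{-1}\|^2\le3Y_t$ on $\mathbb D_{r'}$. The maximal inequality for nonnegative supermartingales gives

$$Y_t\le\exp\big(4cr'^2(t-s_0)+\Lambda/20\big)\qquad\text{for all }t\ge s_0,$$

except with probability $2e^{-\Lambda/20}$.

Take a union bound over $r'$ and over a grid of $O(R^2)$ starting times with mesh at most $R^{-2}$. Given $s\le t$ and $r$, let $s_0$ be the last grid point at or before $s$, and choose $r'\in[r,2r)$. Then

$$D_{s,t}\le D_{s_0,s}+D_{s_0,t}\le8cr^2(t-s)+16c+\Lambda/20+C.$$

For a stream, passing to times between tokens adds at most $2bR/\sqrt T\le2$. □

### A.2 REGULARITY OF ITÔ PROCESSES

*Proof of Proposition 5.* We use Furstenberg's theorem in the following form (Benoist & Quint, 2016, Chapter 4). Let $A_n\in\mathrm{SL}_2(\mathbb C)$ be independent and identically distributed, with $\mathbb E\log\|A_1\|<\infty$. Suppose their support generates an unbounded group that preserves no nonempty finite set of complex lines. Then $n^{-1}\mathbb E\log\|A_n\cdots A_1\|$ has a positive limit. Moreover, $n^{-1}\mathbb E\log|A_n\cdots A_1f|$ tends to that limit uniformly over unit vectors $f$.

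**The profiles.** Let $F^V$ solve (1) for $x=VW$ on $[0,\infty)$, and define

$$\gamma_V(z)=\lim_{L\to\infty}L^{-1}\mathbb E\log\|F^V_L(z)\|.$$

Along $L=2^k$ this is a decreasing limit of subharmonic functions, so it is subharmonic. It is even in $y$. Brownian scaling gives homogeneity of degree two, and (8) gives $0\le\gamma_V\le\operatorname{tr}(VV^{\mathsf T})y^2$.

Let $y\ne0$. By the Stroock–Varadhan support theorem, the support of $F^V_1(z)$ contains $e^{zv}$ for every $v$ in the range of $V$. These matrices are unbounded. A finite invariant set of lines would be fixed pointwise by each of their one-parameter groups. This is impossible, since two independent vectors in $\mathfrak{su}(2)$ have no common eigenline. Furstenberg's theorem therefore applies, and $\gamma_V(z)>0$.

The supremum over unit $f$ of $\mathbb E\log|F_L^V(z)f|$ is subadditive in $L$, and the infimum is superadditive. Both are continuous in $(V,z)$. After division by $L=2^k$, they converge monotonically to $\gamma_V(z)$ from opposite sides. Thus $\gamma_V(z)$ is jointly continuous for $y\neq0$, and Dini's theorem makes the convergence uniform on compact sets there. Continuity at $y=0$ follows from the quadratic bound. Hence $(\gamma_{V_t})$ is a clock.

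**Localization.** We may assume that $a$ has a deterministic bound, that $V$ stays in a compact set of matrices of rank at least two, and that $V$ has a deterministic modulus of continuity. Indeed, suitable bounds hold with probability arbitrarily close to one. Truncate $a$ and freeze $V$ at its first violation, replacing $V$ by a fixed matrix if the violation occurs at time zero.

Put $\Lambda=\log^2R$. By (8), Lemma 8 and Borel–Cantelli, (2) holds for all large dyadic $R$, with $\Lambda/10$ in place of $\Lambda$.

**Concentration.** Fix $\delta$ and restrict to $z=|z|e^{i\theta}$ with $\theta\in[\delta/2,\pi-\delta/2]$. This removes area $\delta r^2/2$ from $\mathbb D_r^+$. On the remaining angles, $\gamma_V(e^{i\theta})\ge c_1>0$ uniformly in $V$. Set $\epsilon=\delta c_1/10$ and choose $L$ such that, uniformly in $V$, $\theta$ and $f$,

$$\big|\mathbb E\log|F^V_L(e^{i\theta})f|-L\gamma_V(e^{i\theta})\big|\le\epsilon L.$$

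Cut time into blocks of length $L/|z|^2$. On each block, rescale time by $|z|^2$ and space by $|z|$. As $|z|\to\infty$, the rescaled drift tends to zero and the volatility differs from its initial value by $o(1)$, uniformly over blocks and outcomes.

Condition on the past of the block. Itô's isometry and Gronwall's inequality show that the block's matrix $A$ differs by $o(1)$ in $L^2$ from the matrix $A'$ with frozen volatility and no drift. Both have bounded second moments, and

$$\big|\log|Af|-\log|A'f|\big|\le\|A-A'\|\max(\|A\|,\|A'\|).$$

There is therefore an $r_0$ such that, for $|z|\ge r_0$, the conditional mean increment of $\log|f_t|$ on each block is within $3\epsilon L$ of that block's value of $\Gamma$. Each such value is at least $c_1L$.

An increment has absolute value at most $\log\|A\|$, so it has a uniformly bounded conditional exponential moment. Apply Chernoff's bound with a small fixed parameter. The centered sum over $n$ consecutive blocks exceeds $\epsilon Ln+\Lambda/10$ in absolute value with probability at most $2e^{-c_2\Lambda}$, where $c_2>0$ does not depend on $z$, $n$ or $R$.

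Use this for both coordinate vectors $f$ and all $O(R^4)$ pairs of block endpoints. Except with probability $CR^4e^{-c_2\Lambda}$, all these pairs satisfy

$$|D_{s,t}(z)-\Gamma_{s,t}(z)|\le\delta\Gamma_{s,t}(z)+\Lambda/10+1.$$

By Fubini, Markov and Borel–Cantelli, the exceptional $z\in\mathbb D_R^+$ have area at most $\delta/2$ for all large dyadic $R$. Incomplete blocks add at most $\Lambda/5+O(L)$, by the growth bound. That bound also gives (3) directly for $|z|<r_0$ once $R$ is large. This proves (3). □

### A.3 THE ELLIPTIC EQUATION

**The angular operator.** The measure $g''+4g$ is nonnegative and finite on the circle, so $g'$ has bounded variation. Define $-\partial_\theta^2+\nu$ by the closed form

$$\int_0^\pi(\psi')^2\,d\theta+\int\psi^2\,d\nu,\qquad\psi\in H^1_0(0,\pi)\cap L^2(\nu).$$

Its domain embeds compactly in $L^2(0,\pi)$. It therefore has an orthonormal eigenbasis $\psi_k$ with eigenvalues $\mu_1^2\le\mu_2^2\le\cdots$.

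The absolute value of a minimizer is a minimizer, and a nonnegative solution with an interior zero vanishes identically. Hence the lowest eigenvalue is simple and has a positive eigenfunction. The function $g$ lies in the form domain, and integration by parts shows that it is an eigenfunction with eigenvalue $4$. Since $g>0$, it is the lowest one. Thus $\mu_1=2<\mu_2=\mu(\gamma)$.

For $\gamma=2y^2$, we have $d\nu=2\,d\theta/\sin^2\theta$. The eigenfunctions are $\sin^2\theta\,C^{(2)}_j(\cos\theta)$, where $C_j^{(2)}$ are the Gegenbauer polynomials, and the eigenvalues are $(j+2)^2$ for $j\ge0$. Thus $\mu(2y^2)=3$.

*Proof of Proposition 6.* Write $\mu=\mu(\gamma)$. Choose $\kappa<\frac14$ with $4(4\kappa)^\mu<\kappa^\beta$, and put $K=1+4\int_0^\pi g\big/\int_0^\pi g^2$. Suppose that for each large $n$ there is a counterexample $(U^n_s)_{s\in J_n}$ with $\delta_*=2^{-n}$.

**Passing to a limit.** Along a subsequence, the endpoints of $J_n$ converge in the extended reals. They define a closed interval $J\ni0$. For $s\in J$, let $s_n$ be the nearest point of $J_n$.

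By (a), the functions $U^n_{s_n}$ are uniformly bounded for each $s$. Uniformly bounded subharmonic functions are precompact in $L^1$ (Hörmander, 1983, Theorem 4.1.9). Pass to a subsequence along which they converge in $L^1(\mathbb D_1)$ and almost everywhere, for each $s$ in a countable dense subset of $J$ containing $0$.

Almost every $z\in\mathbb D_1^+$ satisfies (b) for all large $n$. Taking $s=0$ shows that the corresponding times $\tau_n(z)$ are bounded. Any limit point $\tau(z)\in J$ satisfies

$$\lim_nU^n_{s_n}(z)=\gamma(z)|\tau(z)-s|$$

on the dense subset. These identities determine $\tau(z)$ and show that $\tau$ is measurable. By (a), the $L^1$ convergence extends to every $s\in J$.

Put $\varphi=\gamma\tau$. For every $s\in J$, the function $|\varphi-s\gamma|$ agrees almost everywhere with a subharmonic function. Also $|\varphi|\le1$, and Proposition 1(iii) gives $|\varphi|\le Cy$ on $\mathbb D^+_{3/4}$.

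**Identifying the limit.** On a disc $O$ compactly contained in the open half-disc, $\tau$ is essentially bounded. Let $s_-,s_+\in J$ be its essential infimum and supremum there. Then $\varphi-s_-\gamma$ and $s_+\gamma-\varphi$ both have subharmonic representatives on $O$.

The sum of these representatives equals $(s_+-s_-)\gamma$ everywhere, because subharmonic functions that agree almost everywhere are equal. Two upper semicontinuous functions with a continuous sum are continuous. Hence $\varphi$ and $\tau$ have continuous versions, and

$$s_-\,\Delta\gamma\le\Delta\varphi\le s_+\,\Delta\gamma\qquad\text{on }O$$

as measures. Shrinking $O$ and using the continuity of $\tau$ gives

$$\Delta\varphi=\tau\,\Delta\gamma=\varphi\,\frac{\Delta\gamma}{\gamma}. \tag{9}$$

**Separating variables.** In the coordinates $z=e^{\rho+i\theta}$, equation (9) reads $(\partial_\rho^2+\partial_\theta^2)\varphi=\varphi\,\nu$. Put

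$$c_k(\rho)=\int_0^\pi\varphi(e^{\rho+i\theta})\psi_k(\theta)\,d\theta,\qquad e^\rho<3/4.$$

Test the equation against $\zeta(\rho)\,\omega_\epsilon(\theta)\,\psi_k(\theta)$. Here $\zeta$ is smooth with compact support. The cutoff $\omega_\epsilon$ vanishes within $\epsilon$ of $0$ and $\pi$, equals one beyond distance $2\epsilon$, and has $j$th derivative $O(\epsilon^{-j})$. Mollification justifies this test function, since $\varphi$ is continuous and $\psi_k''$ is locally a measure.

The cutoff produces the error $\int\varphi\,(2\omega_\epsilon'\psi_k'+\omega_\epsilon''\psi_k)\,d\theta$. On the region $E_\epsilon$ where $\omega_\epsilon$ varies, $|\varphi|\le C\epsilon$. The error is therefore at most

$$C\int_{E_\epsilon}|\psi_k'|\,d\theta+C\sup_{E_\epsilon}|\psi_k|,$$

which tends to zero because $\psi_k\in H^1_0$. Thus $c_k''=\mu_k^2c_k$. Since $c_k$ is bounded as $\rho\to-\infty$, it is a multiple of $e^{\mu_k\rho}$.

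The first mode of $\varphi$ is therefore $s_*\gamma$, where

$$s_*=\frac{\int_0^\pi\tau(e^{i\theta}/2)\,g(\theta)^2\,d\theta}{\int_0^\pi g(\theta)^2\,d\theta}.$$

This is an average of values of $\tau$, so $s_*\in J$. The bound $|\varphi|\le1$ gives $|s_*|\le K-1$. By Parseval's identity,

$$\|(\varphi-s_*\gamma)(re^{i\theta})\|_{L^2(0,\pi)}\le\sqrt\pi\,(2r)^\mu,\qquad r\le\tfrac12.$$

Hence the average of $|\varphi-s_*\gamma|$ on $\mathbb D^+_{2\kappa}$ is at most $(4\kappa)^\mu$. Let $s_n\in J_n$ be the point nearest $s_*$. By $L^1$ convergence and Proposition 1(iii),

$$\max_{\mathbb D_\kappa}U^n_{s_n}\le4(4\kappa)^\mu+o(1)<\kappa^\beta$$

for large $n$. This contradicts the choice of the counterexamples. □

### A.4 DESCENT THROUGH SCALES

*Proof of Proposition 7.* Apply Proposition 6 to $\gamma=\gamma_{s_0}$, and put $\delta=\delta_*/5$. Let

$$Z=\{z:\ \delta\le|z|\le1,\ \delta\le\arg z\le\pi-\delta\}.$$

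Its complement in $\mathbb D_1^+$ has area at most $2\delta$. On $Z$, every $\gamma_u$ is at least some $c>0$. Choose a closed interval $J_0$, a neighborhood of $s_0$ in $[0,1]$, such that $|\gamma_u-\gamma|\le\delta\gamma$ on $Z$ for $u\in J_0$. Define

$$r_k=\kappa^kR,\qquad M_k=\kappa^{\beta k}M,\qquad h_k=M_k/r_k^2=\kappa^{(\beta-2)k}M/R^2.$$

We construct times $s_k$ with $u_{s_k}\le M_k$ on $\mathbb D_{r_k}$ and $|s_{k+1}-s_k|\le Kh_k$. Because $\beta>2$, these times satisfy $|s_k-s_0|\le CM/R^2\le C\eta$. Take $\eta\le1$ small enough that they lie in $J_0$.

Suppose $s_k$ has been constructed and $\delta_*M_k\ge C_2\Lambda$. Then $r_k^2\ge M_k\ge1$, so regularity applies at radius $r_k$. Set

$$U_s(z)=M_k^{-1}u_{s_k+h_ks}(r_kz),\qquad s\in J=(J_0-s_k)/h_k.$$

Condition (a) follows from (2) and the triangle inequality.

For (b), take $z\in Z$ such that (3) holds at $r_kz$ for both developments. This excludes area at most $4\delta$ from $\mathbb D_1^+$. Let $\tau$ be the matching time at $r_kz$. Equation (4) at $s=s_k$ gives

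$$\tfrac12\,c\,r_k^2\,|\tau-s_k|\le M_k+C_2\Lambda\le2M_k.$$

Thus $|\tau-s_k|\le4\eta/c$, and $\tau\in J_0$ if $\eta$ is small enough. We may then replace the clock in (4) by $\gamma$. With $\bar\tau=(\tau-s_k)/h_k$, this yields

$$\big|U_s(z)-\gamma(z)|\bar\tau-s|\big|\le3\delta\,\gamma(z)|\bar\tau-s|+C_2\Lambda/M_k\qquad(s\in J).$$

This is (b), so Proposition 6 supplies $s_{k+1}$.

Stop at the first $k$ with $\delta_*M_k<C_2\Lambda$. Either $k=0$ or $M_{k-1}\ge1$. In both cases $r_k\ge\kappa RM^{-1/\beta}$. Proposition 1(iv) gives

$$|\tilde x_t-x_{s_k}|\le CM_k/r_k\le C\Lambda M^{1/\beta}/R.$$

For a constant clock, take $J_0=[0,1]$. No constant then depends on $s_0$. □

### A.5 EXACT RECOVERY

*Proof of Theorem 2.* Part (i) is Proposition 5. For (ii), we have $\tilde F_1(\lambda)=\pm F_1(\lambda)$ at the given gains. One sign occurs on a set with a finite accumulation point. The identity theorem and the value at zero give $\tilde F_1=F_1$ on $\mathbb C$.

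**Matching the clocks.** Let $R\to\infty$ through powers of two. By (3), with $\delta$ arbitrarily small, $R^{-2}D_{0,1}(Rz)$ converges in measure on $\mathbb D_1$ to both $\Gamma_{0,1}(z)$ and $\tilde\Gamma_{0,1}(z)$. These functions are therefore equal. The equation

$$\Gamma_{0,\chi(t)}(i)=\tilde\Gamma_{0,t}(i) \tag{10}$$

now defines an increasing homeomorphism $\chi$ of $[0,1]$. Fix $t$ and put $s_0=\chi(t)$.

Take $z\in\mathbb D_R^+$ at which (3) holds for both developments. Since $u_0=\tilde D_{0,t}$, equation (4) at $s=0$ gives

$$\Gamma_{0,\tau(z)}(z)=\tilde\Gamma_{0,t}(z)+O(\delta R^2+\Lambda).$$

Equation (4) at $s=s_0$ then shows that

$$R^{-2}u_{s_0}(Rz)\longrightarrow w(z):=|\tilde\Gamma_{0,t}(z)-\Gamma_{0,s_0}(z)|$$

in measure on $\mathbb D_1$. By (2), the functions on the left are uniformly bounded, so they converge in $L^1$. The continuous function $w$ is therefore subharmonic.

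Write $w=r^2p(\theta)$. Then $p''+4p$ is a nonnegative measure, and (10) gives $p(0)=p(\pi/2)=p(\pi)=0$. Integration by parts gives

$$\int_{(0,\pi/2)}\sin2\theta\;d(p''+4p)=0.$$

So the measure vanishes on $(0,\pi/2)$, where $p$ is consequently a multiple of $\sin2\theta$. Since $w\le Cy^2$, that multiple is zero. The same argument applies on $(\pi/2,\pi)$. Hence $w=0$.

**Matching the paths.** By Proposition 1(iii), applied at radius $2R$,

$$M:=1+\max_{\mathbb D_R}u_{s_0}=o(R^2).$$

Apply Proposition 7 with any $\beta\in(2,\mu(\gamma_{s_0}))$. It gives times $s_R\to s_0$ with

$$|\tilde x_t-x_{s_R}|\le CR^{2/\beta-1}\log^2R\longrightarrow0.$$

By continuity, $\tilde x_t=x_{\chi(t)}$. □

*Proof of Corollary 3.* Each group of coordinates is an admissible process whose clock is deterministic and constant in time. For two of its sample paths, (10) gives $\chi(t)=t$. The map from $B$ to the sequence of final rotations is thus Borel and injective on a Borel set of full measure. By the Lusin–Souslin theorem, its inverse is Borel. This proves (i).

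By (i) and martingale convergence, square-integrable functions of finitely many rotations are dense in $L^2$. Continuous functions on a finite power of $\mathrm{SO}(3)$ are dense among these. The Stone–Weierstrass theorem gives (ii). □

### A.6 FINITELY MANY HEADS

*Proof of Theorem 4.* Put $R=\sqrt H/\log H$ and $\Lambda=\log^3H$. Call a development *typical* if

$$D_{s,t}(z)\le56r^2|t-s|+\Lambda/10\qquad(1\le r\le20R,\ z\in\mathbb D_r), \tag{11}$$

and if, for all $z\in\mathbb D_{2R}$ outside a set of area $1/H$,

$$\big|D_{s,t}(z)-2y^2|t-s|\big|\le\Lambda\big(1+|y|\sqrt{|t-s|}\big). \tag{12}$$

Both bounds are required for all $s,t$. The decoder selects a typical development $\tilde F$ that agrees with its input to within $H^{-H}$, and returns the path of $\tilde F$. If there is none, it returns zero.

**The input is typical.** For a stream and $|z|\le80R$, equation (6) gives

$$\mathbb E\big[|f_{t+1/T}|^2\mid\text{past}\big]\le e^{7y^2/T}|f_t|^2$$

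once $H$ is large in terms of $b$. For Brownian motion, use (8). Lemma 8, with $c=7$ and radius $20R$, gives (11).

Next fix $z\in\mathbb D_{2R}$ and token times $s<t$. By (7), each increment of $\log|f_t|$ has conditional mean $2y^2/T+O(b^3|y|^3T^{-3/2})$. Since $y^2\le H\le\sqrt T$, these errors sum to $O(b^3|y|\sqrt{t-s})$.

The increments are bounded by $b|y|/\sqrt T$. By Azuma's inequality, their centered sum is at most $\frac14\Lambda|y|\sqrt{t-s}$ in absolute value, except with probability $2e^{-\Lambda^2/(128b^2)}$. For Brownian motion, the centered sum is Gaussian with variance $y^2(t-s)$, which gives the corresponding bound.

Apply this to both coordinate vectors $f$ and all pairs from a grid of $O(H)$ times with mesh at most $2/H$. Fubini's theorem and Markov's inequality bound the area of the exceptional gains by $1/H$. Moving $s,t$ to the grid changes $D_{s,t}$ by at most $\Lambda/5+o(1)$, by (11). It changes $y^2|t-s|$ and $|y|\sqrt{|t-s|}$ by $o(1)$. This proves (12).

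The total failure probability is at most $H^Ce^{-\Lambda/20}\le H^{-\log H}$ for large $H$. From now on, $F$ and $\tilde F$ are both typical, and the argument is deterministic.

**From samples to complex gains.** The entire function $E=F_1-\tilde F_1$ has norm at most $2H^{-H}$ at the nodes $h/H$. By (11), its norm on $\mathbb D_{20R}$ is $e^{o(H)}$. On $\mathbb D_{2R}$, Lagrange interpolation with Hermite's remainder formula gives

$$\|E\|\le2H^{-H}\frac{\big(2H(2R+1)\big)^{H-1}}{(H-1)!}+e^{o(H)}\Big(\frac{2R+1}{20R-1}\Big)^H\le2^{-H}.$$

Since $\|F_1^{-1}\|=e^{o(H)}$, it follows that $d(F_1,\tilde F_1)\le1$ on $\mathbb D_{2R}$.

**The initial bound.** Fix $t$, and take $z$ at which (12) holds for both developments. Proposition 1(i) gives

$$u_t+D_{0,1}\le\max\{D_{0,t}+\tilde D_{t,1},\ \tilde D_{0,t}+D_{t,1}\}+C.$$

Both sums on the right, and $D_{0,1}$, equal $2y^2+O(\Lambda R)$. Hence $u_t(z)\le C\Lambda R$.

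On the remaining set, of area at most $2/H$, equation (11) gives $u_t\le CR^2$. Averaging over $\mathbb D_{2R}$ and using Proposition 1(iii), we obtain $u_t\le M:=C\Lambda R$ throughout $\mathbb D_R$.

**Descent.** For any $\delta>0$,

$$\Lambda|y|\sqrt{|t-s|}\le2\delta y^2|t-s|+\Lambda^2/(8\delta).$$

Thus, for fixed $\delta$ and large $H$, typical developments are $(R,\Lambda^3,\delta)$-regular for the constant clock $2y^2$. Apply Proposition 7 with $s_0=t$ and $\beta<3$. It gives a time $s$ with

$$|s-t|\le C\Lambda/R,\qquad|\tilde x_t-x_s|\le C\Lambda^4R^{1/\beta-1}.$$

Taking $\beta$ close enough to $3$ proves (ii).

Finally, apply Proposition 1(iv) to $D_{s,t}$ at radius $\sqrt R$. By (11),

$$|x_s-x_t|\le C\big(\sqrt R\,|s-t|+\Lambda/\sqrt R\big)\le C\Lambda/\sqrt R=CH^{-1/4}\log^{7/2}H.$$

Combining this with (ii), for some $\varepsilon<1/12$, proves (i). □
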